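# Nonparametric Estimation for Uniformly Mixing Variables Using Arbitrary IID Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider strictly stationary sequences whose uniform mixing coefficients obey a known bound $\phi$ with $\sum_j\phi(2^j)^{1/2}<\infty$. Let $T$ be any statistic of $m$ independent observations from the marginal law, with values in a separable Hilbert space and finite variance. It is proved that its mean can be estimated from $n\ge Cm$ dependent observations with squared error of order $(m/n)\operatorname{Var}T$, at any fixed confidence level. The constants do not depend on $m$, on $T$ or on the marginal law, and no joint densities are assumed. Hence, for a bounded Hilbert space valued parameter of an arbitrary model, every iid mean square rate $r_n^2$ with $r_n$ nonincreasing and $r_n=O(r_{2n})$ remains attainable. For tests about the stationary law of a Markov chain, the price of dependence is the mixing time, with no logarithmic factor.

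AMS Subject Classification: Primary 62G05; Secondary 62C20, 60G10.

Key words and phrases: Density estimation, functionals of a density, minimax rates, uniform mixing, Markov chains, U-statistics.

## 1. Introduction and Definitions.

Ahmad (1980) asked whether the delta sequence density estimators of Walter and Blum (1979) keep their mean square rates when the observations are mixing rather than independent and identically distributed (iid). These estimators are averages, so the question can be approached through covariance inequalities.

Much later work treats the same question for other procedures, one at a time. See Viennet (1997) and Lerasle (2011) for projection estimators, Bertin and Klutchnikoff (2016) for adaptive kernel estimators, Roussas and Yatracos (1996) for minimum distance estimators, and Deb and Mukherjee (2024) for empirical risk minimizers. Yoshihara (1976) and Denker and Keller (1983) study U-statistics of fixed degree, under moment conditions on the joint laws.

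The standard device that applies to every procedure is to space the observations until they are nearly independent, as in Yu (1994). It leaves about $n/\ln n$ observations when the mixing is geometric, and $n^{a/(1+a)}$ when the coefficients decay like $k^{-a}$.

This note shows that, under uniform mixing with a logarithmic rate condition, only a constant factor in the sample size need be lost. This holds for every model and every iid estimator, provided the error is measured in a Hilbert norm. We know of no published result of this kind, even for Markov chains.

**Definition 1.1.** *Let $\{X_t\}$ be strictly stationary, with values in a standard Borel space $\mathcal X$ and marginal law $P$. The coefficients $\phi_1(k)$, $\phi_2(k)$, $\phi_3(k)$ are the least numbers for which $|\Pr(AB)-\Pr(A)\Pr(B)|$ is at most*

$$\phi_1(k),\qquad \phi_2(k)\Pr(A),\qquad \phi_3(k)\Pr(A)\Pr(B),$$

*respectively, for all $s\ge1$, $A\in\sigma(X_1,\dots,X_s)$ and $B\in\sigma(X_t:t\ge s+k)$.*

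These are the strong, uniform and $\psi$-mixing coefficients, and $\phi_1\le\phi_2\le\phi_3$. See Bradley (2005).

**Definition 1.2.** *Let $\phi$ be a nonincreasing sequence such that*

$$\sum_{j\ge0}\phi(2^j)^{1/2}<\infty. \tag{1.1}$$

*Denote by $\mathcal M(\phi)$ the class of sequences with $\phi_2\le\phi$. The dependence length $\tau$ is the least positive integer with $\sum_{j\ge0}\phi(2^j\tau)^{1/2}\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant fixed in Section 2.*

Condition (1.1) is familiar from the central limit theorem of Ibragimov (1975). It holds if $\phi(k)=O((\ln k)^{-2-\epsilon})$ for some $\epsilon>0$, and thus under each of Ahmad's assumptions on $\phi_2$ or $\phi_3$.

**Definition 1.3.** *Let $H$ be a separable real Hilbert space and let $T:\mathcal X^m\to H$ be measurable. If $T\in L_2(P^m)$, its iid mean and variance are*

$$\theta=\int T\,dP^m,\qquad \sigma^2=\int\|T-\theta\|^2\,dP^m .$$

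For iid data, the U-statistic of Hoeffding (1948) estimates $\theta$ with variance at most $m\sigma^2/n$. Under dependence it can fail completely. For example, let $T$ indicate a tie and let $P$ be continuous, so that $\theta=\sigma=0$. If the chain often repeats its last value and $m$ is a fixed fraction of $n$, the U-statistic tends to one.

Theorem 2.1 recovers the order of Hoeffding's bound with a different statistic. Theorem 2.3 deduces the result on mean square rates, and Theorem 2.5 treats Markov chains.

## 2. Rates of Mean Square Error.

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Assume (1.1), let $T:\mathcal X^m\to H$ be measurable, and let $u\ge1$ and $n\ge Cu\tau m$. Then there is a statistic $T^*=T^*(X_1,\dots,X_n)$, determined by $T,n,u,\phi$, such that*

$$\Pr\Big\{\|T^*-\theta\|^2>C\,\frac{u\tau m}{n}\,\sigma^2\Big\}\le e^{-u} \tag{2.1}$$

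*for every sequence in $\mathcal M(\phi)$ whose marginal law satisfies $T\in L_2(P^m)$.*

**Proof.** We shall average $T$, with signed weights, over the subsamples allowed by a *rule*, which forbids the use of certain nearby observations together. The unknown law of the process determines a good rule. The main point is that this rule stays good after any cheap, data dependent set of further prohibitions is added. This stability lets the data select a rule.

Symmetrizing $T$ preserves $\theta$ and does not increase $\sigma$, so we take $T$ symmetric. Numbered constants are absolute. Total variation distance means the supremum over events.

*Step 1: Reduction.* Put $\omega_j=\phi(2^j\tau)^{1/2}+2^{-j-1}\varepsilon_0$. These numbers are positive and decreasing. The coefficients of the thinned sequence $X_\tau,X_{2\tau},\dots$ satisfy

$$\phi_2(2^j)\le\omega_j^2,\qquad \sum_j\omega_j\le2\varepsilon_0. \tag{2.2}$$

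It suffices to construct, under (2.2) and for $n=2^N\ge C_0m$, a statistic $\widetilde T$ with

$$\Pr\{\|\widetilde T-\theta\|>C_0\sigma\sqrt{m/n}\}\le1/10. \tag{2.3}$$

Indeed, we may then use the median device of Nemirovsky and Yudin (1983). From the thinned sample take $k=\lceil3u\rceil$ consecutive blocks, whose common length is a power of two exceeding $n/(8u\tau)$. Compute $\widetilde T$ on each block. Given the preceding blocks, each estimate violates its error bound $r$ in (2.3) with probability at most $1/10+\omega_0^2\le1/8$. So at least half violate it with probability at most $2^k8^{-k/2}\le e^{-u}$.

Let $T^*$ be the estimate that is the center of the smallest closed ball containing more than half of the estimates. If more than half are within $r$ of $\theta$, then $\|T^*-\theta\|\le3r$. This gives (2.1). From now on we assume (2.2) and $n=2^N$.

*Step 2: Linear statistics.* Let $\mathcal F_s=\sigma(X_1,\dots,X_s)$, with $\mathcal F_0$ trivial. For an interval of integers $I\subset(s,n]$ put

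$$\mu_{s,I}=\sum_{t\in I}\Pr(X_t\in\cdot\mid\mathcal F_s),\qquad \lambda_{s,I}=\mu_{s,I}+|I|P,\qquad v_{s,I}=\frac{d(\mu_{s,I}-|I|P)}{d\lambda_{s,I}},$$

taking a jointly measurable version of $v_{s,I}$ with values in $[-1,1]$. We claim that, if $\sum_j\phi_2(2^j)^{1/2}\le1/2$, there is an absolute $K\ge1$ such that almost surely

$$\operatorname{Var}\Big(\sum_{t\in I}g(X_t)\,\Big|\,\mathcal F_s\Big)\le K\int\|g\|^2d\mu_{s,I} \tag{2.4}$$

for all bounded Hilbert space valued $g$ simultaneously, and

$$\int v_{s,I}^2\,d\lambda_{s,I}\le4K\phi_2(\min I-s). \tag{2.5}$$

Inequality (2.4) is of a classical type; compare Utev (1991). It suffices to treat real $g$. For $r\ge s$, the conditional laws of $(X_t)_{t\ge r+k}$ given $\mathcal F_r$ and given $\mathcal F_s$ are both within $\phi_2(k)$ of its unconditional law. So almost every conditional law given $\mathcal F_s$ has uniform mixing coefficients at most $2\phi_2$. A maximal correlation is at most twice the square root of the corresponding uniform mixing coefficient (Bradley, 2005, (1.13)). Hence, under this conditional law, the maximal correlations satisfy $\rho(k)\le3\phi_2(k)^{1/2}$.

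Let $Y_t$ be $g(X_t)$ centered under this law. Let $K_L\le\sqrt L$ be the best constant in

$$\Big\|\sum_IY_t\Big\|_2\le K_L\Big(\sum_IEY_t^2\Big)^{1/2},\qquad |I|\le L.$$

Suppose that $3L/4<|I|\le L$ and that $L$ exceeds a suitable absolute constant. The middle third of $I$ contains at least $\sqrt L/9$ disjoint intervals of length $\lceil\sqrt L\rceil$. One of them carries at most the fraction $9/\sqrt L$ of $\sum_IEY_t^2$. Removing it leaves two separated intervals of length at most $3L/4$. Therefore

$$K_L\le K_{3L/4}\big(1+\rho(\lceil\sqrt L\rceil)+3L^{-1/4}\big).$$

On iterating, $\sqrt L$ visits each range $[2^j,2^{j+1})$ at most five times. The product of these factors is thus bounded by an absolute constant, which proves (2.4).

For (2.5), call the left side $\Delta$ and put $\epsilon=\phi_2(\min I-s)\le1/4$. Fix the past, and let $Y=\sum_Iv_{s,I}(x_t)$. Under the conditional and unconditional laws $Q_1,Q_2$ of $(X_t)_{t\in I}$, the means of $Y$ differ by $\Delta$. By (2.4), the two variances have sum at most $K\Delta$. If $z$ is the midpoint of the means, then

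$$\Delta^2\le\Big(\int|Y-z|\,d|Q_1-Q_2|\Big)^2\le2\epsilon\,(K\Delta+\Delta^2/2).$$

This gives (2.5). We now fix $\varepsilon_0=10^{-6}/K$.

*Step 3: The estimator.* For $0\le j\le N$, let $\mathcal J_j$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of length $2^j$. Let $J_j(t)$ be its member containing $t$. For $J\in\mathcal J_j$ put

$$s_J=\max(\min J-2^j,\,0).$$

As $j$ runs from $0$ to $N$, the time $s_{J_j(t)}$ decreases from $t-1$ to $0$.

A *rule* is a vector $b\in\{0,\dots,N\}^n$. Given $b$, put $p_t=s_{J_{b_t}(t)}$ and $\ell_t=t-1-p_t$. A set $A\subset\{1,\dots,n\}$ is *$b$-admissible* if $s\le p_t$ whenever $s<t$ both belong to $A$. Increasing $b$ can only reduce the family of admissible sets. The *cost* of $b$ is

$$\kappa(b)=\frac1n\sum_{t=1}^n\sum_{j<b_t}\frac{2^j}{\omega_j}.$$

Write $\vee$ for the coordinatewise maximum. Since $\ell_t\le2(2^{b_t}-1)$ and $\omega_j\le1$,

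$$\kappa(b\vee b')\le\kappa(b)+\kappa(b'),\qquad \sum_t\ell_t\le2n\kappa(b). \tag{2.6}$$

Call $b$ *cheap* if $\kappa(b)\le1/100$. The zero rule is cheap.

For $B\subset\{1,\dots,n\}$ define

$$Z_B^b(y)=\sum_{A\supseteq B,\ A\ b\text{-admissible}}(-y)^{|A\setminus B|}.$$

These are partial derivatives of an independent-set polynomial in the sense of Scott and Sokal (2005). Let $y_0>0$ be an absolute constant, fixed in Step 6, and put

$$w_b(A)=m\int_0^{y_0}y^{m-1}Z_A^b(y)\,dy,\qquad T_b=\frac{\sum_{|A|=m}w_b(A)T(X_A)}{\sum_{|A|=m}w_b(A)}. \tag{2.7}$$

Here $X_A=(X_t)_{t\in A}$, and $T_b=0$ if the denominator vanishes. With the zero rule and with $1$ in place of $y_0$, (2.7) would be the ordinary U-statistic.

Let $\hat b$ minimize

$$\max_{b'\text{ cheap}}\|T_{b\vee b'}-T_b\| \tag{2.8}$$

over cheap $b$, with ties broken in a fixed order. Our estimator is $\widetilde T=T_{\hat b}$. Comparing two candidates on their common part is an idea from robust estimation; see Steinhardt, Charikar and Valiant (2018).

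*Step 4: A good rule.* For $J\in\mathcal J_j$ define

$$D_J=\{x:v_{s_J,J}(x)>1/3\},\qquad G_J=\mathcal X\setminus\bigcup_{J'\supseteq J}D_{J'}.$$

The union is over dyadic intervals, and $D_J$ is taken empty if $s_J=0$. Both sets are determined by $\mathcal F_{s_J}$. By (2.5), $\lambda_{s_J,J}(D_J)\le36K\omega_j^2$. The definition of $D_J$, and summation over the intervals containing $J$, give

$$\mu_{s_J,J}\le2^{j+1}P\ \text{ on }G_J,\qquad 2^jP(G_J^c)\le72K\omega_j^2. \tag{2.9}$$

The sets $G_{J_j(t)}$ increase with $j$, and the last is $\mathcal X$. Let $a_t$ be the least $j$ with $X_t\in G_{J_j(t)}$. The rule $a$ is used only in the analysis. We have

$$E\,\#\{t:a_t>j\}\le\sum_{i\ge j}\sum_{J\in\mathcal J_i}E\mu_{s_J,J}(D_J)\le72Kn2^{-j}\omega_j^2.$$

Thus $E\kappa(a)\le144K\varepsilon_0$, and

$$\Pr\{a\text{ is not cheap}\}\le0.015. \tag{2.10}$$

We also need to handle null sets. If $|A|=d$ and $P^d(\Gamma)=0$, then

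$$\Pr\{A\text{ is }a\text{-admissible},\ X_A\in\Gamma\}=0. \tag{2.11}$$

This is clear for $d=1$. For $d>1$, let $s<t$ be the last two elements of $A$. By induction, on the event of admissibility the section of $\Gamma$ at $X_{A\setminus\{t\}}$ is almost surely $P$-null. On that event, also $X_t\in G_J$ for some $J\ni t$ with $s_J\ge s$. For each such $J$, condition on $\mathcal F_{s_J}$ and use (2.9). This proves (2.11).

*Step 5: A summation operator.* The argument in this step is modeled on the stochastic sewing lemma of Lê (2020).

Fix $\gamma>0$. Let $U=(U_0,\dots,U_n)$ be bounded random functions of $x\in\mathcal X$, with values in a separable complex Hilbert space. For $J\in\mathcal J_j$ with $j<N$, let $J^+\in\mathcal J_{j+1}$ contain $J$, and put $W_J=U_{s_J}-U_{s_{J^+}}$. For $J\in\mathcal J_N$ put $W_J=U_0$. Define

$$\xi_{t,j}=(1_{G_J}W_J)(X_t)\quad\text{with }J=J_j(t),\qquad \beta_j=\Big(\frac{\omega_j}{\gamma2^j}\Big)^{1/2}.$$

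Given complex vectors $c_t=(c_{t,0},\dots,c_{t,N})$, $1\le t\le n$, set

$$(S_cU)_r=\sum_{t\le r}\Big\{(1+c_{t,N})\sum_{j\le N}\xi_{t,j}+\sum_{j<N}c_{t,j}\beta_j\xi_{t,j}-\int U_{t-1}\,dP\Big\}.$$

The parameters $c$ can encode any rule $b\ge a$. Take

$$c_{t,N}=R^{\ell_t}-1,\qquad c_{t,j}=-R^{\ell_t}\beta_j^{-1}1\{j<b_t\}\quad(j<N), \tag{2.12}$$

where $R\ne0$ is complex and $\ell_t,p_t$ are those of $b$. Telescoping gives, path by path,

$$(S_cU)_r=\sum_{t\le r}\Big\{R^{\ell_t}U_{p_t}(X_t)-\int U_{t-1}\,dP\Big\}. \tag{2.13}$$

For the rest of this step, let the $c_{t,j}$ instead be independent fair signs, independent of the observations. Suppose that $U$ is adapted to $\mathcal G_t=\mathcal F_t\vee\sigma(c_1,\dots,c_t)$. Write $\|U_t\|_2^2=E\int\|U_t\|^2dP$ and define the norm

$$[U]^2=\|U_0\|_2^2+\sup\sum_ie^{-2\gamma t_i}\|U_{t_i}-U_{s_i}\|_2^2 .$$

The supremum is over nonrandom families of disjoint intervals $(s_i,t_i]\subset(0,n]$. We prove that, for an absolute $C_1\ge1$,

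$$[S_cU]\le C_1\gamma^{-1/2}[U]. \tag{2.14}$$

Fix $j<N$. For $J\in\mathcal J_j$, either $W_J=0$ or $\min J=s_J+2^j$. The intervals $(s_{J^+},s_J]$ have length at most $2^{j+1}$, so they split into two disjoint families. Hence

$$\sum_{J\in\mathcal J_j}e^{-2\gamma\min J}\|W_J\|_2^2\le2e^{-2\gamma2^j}[U]^2. \tag{2.15}$$

The part of $S_cU$ without the coefficients $c$ is $\sum_{j\le N}Y^j$, where

$$Y^j_r=\sum_{t\le r}\Big(\xi_{t,j}-\int W_{J_j(t)}\,dP\Big).$$

Let $I$ range over a disjoint family of intervals. For $J\in\mathcal J_j$ meeting $I$, let $\eta_{I,J}$ be the increment of $Y^j$ over $I\cap J$, and put

$$q_{I,J}=\int_{G_J}\|W_J\|^2d\mu_{s_J,I\cap J}+|I\cap J|\int\|W_J\|^2dP.$$

By (2.9), $\sum_Iq_{I,J}\le3\cdot2^j\int\|W_J\|^2dP$. So (2.15) gives

$$\sum_{I,J}e^{-2\gamma\min J}Eq_{I,J}\le6\cdot2^je^{-2\gamma2^j}[U]^2. \tag{2.16}$$

Let $\bar\eta_{I,J}=E(\eta_{I,J}\mid\mathcal G_{s_J})$. By (2.4), $E\|\eta_{I,J}-\bar\eta_{I,J}\|^2\le KEq_{I,J}$. These centered variables are orthogonal for distinct nonadjacent $J$. Separating alternate $J$, and using $\max I\ge\min J$, we get

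$$\sum_Ie^{-2\gamma\max I}E\Big\|\sum_J(\eta_{I,J}-\bar\eta_{I,J})\Big\|^2\le12K2^je^{-2\gamma2^j}[U]^2.$$

Next,

$$\bar\eta_{I,J}=\int_{G_J}W_J\,v_{s_J,I\cap J}\,d\lambda_{s_J,I\cap J}-|I\cap J|\int_{G_J^c}W_J\,dP.$$

The Cauchy–Schwarz inequality, (2.5) and (2.9) yield $\|\bar\eta_{I,J}\|^2\le121K\omega_j^2q_{I,J}$. Also, the sum of $e^{-2\gamma(\max I-\min J)}$ over the $J$ meeting $I$ is at most $(1-e^{-2\gamma2^j})^{-1}$. By Cauchy–Schwarz again and (2.16),

$$\sum_Ie^{-2\gamma\max I}E\Big\|\sum_J\bar\eta_{I,J}\Big\|^2\le\frac{726K\omega_j^22^j}{e^{2\gamma2^j}-1}[U]^2\le\frac{363K\omega_j^2}{\gamma}[U]^2.$$

Therefore

$$[Y^j]\le20\sqrt K\big(2^{j/2}e^{-\gamma2^j}+\omega_j\gamma^{-1/2}\big)[U],\qquad j<N.$$

For $j=N$, apply (2.4) with $s=0$. Since $\sum_I|I|e^{-2\gamma\max I}\le(2\gamma)^{-1}$, we get $[Y^N]^2\le K[U]^2/(2\gamma)$. Now $\sum_j\omega_j\le1$, and $\gamma^{1/2}\sum_j2^{j/2}e^{-\gamma2^j}$ is bounded by an absolute constant. So $\sum_jY^j$ obeys a bound of the form (2.14).

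The remaining terms of $S_cU$ are orthogonal, because $\xi_{t,j}$ involves only signs from times before $t$. The squared norm $[\,\cdot\,]^2$ of their sum is therefore at most

$$\sum_te^{-2\gamma t}\Big(E\Big\|\sum_{j\le N}\xi_{t,j}\Big\|^2+\sum_{j<N}\beta_j^2E\|\xi_{t,j}\|^2\Big).$$

By (2.9) and (2.15),

$$\sum_te^{-2\gamma t}E\|\xi_{t,j}\|^2\le4\cdot2^je^{-2\gamma2^j}[U]^2\qquad(j<N).$$

For $j=N$ the same sum is at most $[U]^2/(2\gamma)$. Minkowski's inequality for the first term, and the definition of $\beta_j$ for the second, complete the proof of (2.14).

*Step 6: Stability of the good rule.* Put $y_0=1/(256C_1^2)$ and

$$\mathcal B=\{b:\ b\ge a,\ \kappa(b)\le1/50\}.$$

A maximum over an empty $\mathcal B$ is zero. Let $h\in L_2(P^d;H)$ be *canonical*, meaning that its integral in each variable vanishes. For $d=0$, $h$ is a constant. Complexify $H$ and put

$$F^b(y)=\sum_{|B|=d}Z_B^b(y)h(X_B).$$

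We claim that, for complex $y$ with $0<|y|\le2y_0$ and $|\arg y|\le\pi/6$,

$$\Big(E\max_{b\in\mathcal B}\|F^b(y)\|^2\Big)^{1/2}\le3\Big(\frac{C_2n}{d}\Big)^{d/2}e^{-n|y|/4}\|h\|_2, \tag{2.17}$$

where the power is read as $1$ if $d=0$.

We may assume that $h$ is bounded and that its integrals vanish everywhere. Indeed, truncating $h$ and centering in each variable gives such kernels converging in $L_2$, and along a subsequence almost everywhere. Then (2.11) and Fatou's lemma apply.

Put $R=(1-y)^{-1}$ and $\gamma=d/n+|y|/8$. For $b\in\mathcal B$ and $0\le k\le d$, define

$$V_t^k(x_{k+1},\dots,x_d)=R^t\sum_{A,B}(-y)^{|A\setminus B|}h(X_B,x_{k+1},\dots,x_d).$$

The sum is over $b$-admissible $A\subset\{1,\dots,t\}$ and $B\subset A$ with $|B|=k$. Thus $F^b(y)=(1-y)^nV_n^d$. Separating the cases $t\notin A$, $t\in A\setminus B$ and $t\in B$ gives

$$V_t^k=RV_{t-1}^k-yR^{\ell_t+1}V_{p_t}^k+R^{\ell_t+1}V_{p_t}^{k-1}(X_t,\cdot),$$

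with no last term when $k=0$. Now $R-1=yR$, and $V^{k-1}$ has integral zero in $x_k$. By (2.13), with $c$ given by (2.12),

$$V^0=h-yR\,S_cV^0,\qquad V^k=R\,S_cV^{k-1}-yR\,S_cV^k\quad(k\ge1). \tag{2.18}$$

In $S_cV^{k-1}$, the variable $x$ of Step 5 is $x_k$, and the Hilbert space is $L_2(P^{d-k};H)$. In the terms with the factor $y$, $V^k$ is regarded as an element of that space, constant in $x$.

The operator $S_c$ at time $t$ uses only earlier values of its argument. So (2.18) defines $V^k(c)$ uniquely for *every* $c$. By induction on $t$, the solution is affine in each vector $c_t$ separately. Its coefficients as a polynomial in $c$ do not involve $b$. Applying Cauchy–Schwarz to its monomials gives

$$\|V_n^d(c)\|^2\le\prod_{t=1}^n(1+\|c_t\|^2)\cdot E_{c'}\|V_n^d(c')\|^2, \tag{2.19}$$

where $E_{c'}$ averages over independent fair signs $c'$, with the observations held fixed.

We bound the two factors separately. Since $|\ln(1-y)|\le2|y|$, the vectors (2.12) satisfy

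$$1+\|c_t\|^2\le e^{4|y|\ell_t}\Big(1+\gamma\sum_{j<b_t}\frac{2^j}{\omega_j}\Big).$$

By (2.6), the square root of the product in (2.19) is at most $\exp(0.08n|y|+0.01\gamma n)$ for every $b\in\mathcal B$.

For random signs the solution of (2.18) is bounded and adapted, so (2.14) applies. We have $|R|\le2$, and the choice of $y_0$ gives $2C_1|y|\gamma^{-1/2}\le1/2$. Hence

$$[V^0]\le2\|h\|_2,\qquad [V^k]\le4C_1\gamma^{-1/2}[V^{k-1}],$$

and so

$$\|V_n^d(c')\|_2\le\sqrt2\,e^{\gamma n}[V^d]\le3e^{\gamma n}(4C_1)^d\gamma^{-d/2}\|h\|_2.$$

Finally, $|1-y|^n\le e^{-n|y|/2}$ in the stated sector, and

$$-0.5n|y|+0.08n|y|+1.01\gamma n\le1.01d-n|y|/4.$$

This proves (2.17), with $C_2=16e^{2.02}C_1^2$.

*Step 7: Conclusion.* Hoeffding's decomposition gives canonical kernels $h_d$ such that, $P^m$-almost everywhere,

$$T(x_1,\dots,x_m)-\theta=\sum_{d=1}^m\sum_{|B|=d}h_d(x_B),\qquad \sigma^2=\sum_{d=1}^m\binom md\|h_d\|_2^2.$$

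Put $h_0=1$, and let $F_d^b$ be the polynomial of Step 6 for $h_d$. For $|B|=d\le m$, termwise differentiation shows that

$$\sum_{A\supseteq B,\ |A|=m}Z_A^b(y)=\frac{(-1)^{m-d}}{(m-d)!}\,(Z_B^b)^{(m-d)}(y).$$

Define

$$M_d^b=\frac{(-1)^{m-d}m}{(m-d)!}\int_0^{y_0}y^{m-1}(F_d^b)^{(m-d)}(y)\,dy.$$

The weight $w_b(A)$ vanishes unless $A$ is $b$-admissible. So by (2.11), almost surely for all $b\in\mathcal B$,

$$\sum_{|A|=m}w_b(A)=M_0^b,\qquad \sum_{|A|=m}w_b(A)(T(X_A)-\theta)=\sum_{d=1}^mM_d^b. \tag{2.20}$$

Integrating by parts $m-d$ times gives

$$M_d^b=d\binom md\int_0^{y_0}y^{d-1}F_d^b(y)\,dy-\frac{m!}{(m-d)!}\sum_{l=0}^{m-d-1}\frac{(-1)^ly_0^{d+l}}{(d+l)!}(F_d^b)^{(l)}(y_0). \tag{2.21}$$

When $d=0$, the first term is to be replaced by $F_0^b(0)=1$.

Write $\|\cdot\|_*$ for the norm on the left of (2.17), and put $A_d=3(C_2n/d)^{d/2}\|h_d\|_2$. For $d\ge1$, the first term of (2.21) has norm at most $\binom md d!\,(4/n)^dA_d$.

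For the second term, use Cauchy's formula on the circle $|y-y_0|=y_0/2$, where (2.17) applies. It gives

$$\|(F_d^b)^{(l)}(y_0)\|_*\le l!\,(2/y_0)^le^{-ny_0/8}A_d.$$

Since $(d+l)!\ge d!\,l!$, the second term has norm at most

$$\binom md y_0^d\,2^me^{-ny_0/8}A_d\le2^me^{-ny_0/16}\binom md d!\,(16/n)^dA_d.$$

Take $C_0$ so large that $n\ge C_0m$ implies $2^me^{-ny_0/16}\le1/100$ and $256C_2m/n\le1/4$. Using $\|h_d\|_2\le\sigma\binom md^{-1/2}$ and $\binom md^{1/2}d!\le(md)^{d/2}$, we obtain

$$\|M_0^b-1\|_*\le0.03,\qquad \|M_d^b\|_*\le4\sigma(256C_2m/n)^{d/2}\quad(d\ge1).$$

Sum over $d$, and apply Chebyshev's inequality, (2.10) and (2.20). With probability at least $9/10$, the rule $a$ is cheap and

$$r:=\max_{b\in\mathcal B}\|T_b-\theta\|\le C_3\sigma\sqrt{m/n}.$$

On this event, (2.6) shows that $a\vee b'\in\mathcal B$ for every cheap $b'$. The criterion (2.8) is therefore at most $2r$ at $a$, and hence also at $\hat b$. Consequently

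$$\|T_{\hat b}-\theta\|\le\|T_{\hat b}-T_{\hat b\vee a}\|+\|T_{\hat b\vee a}-\theta\|\le3r.$$

Taking also $C_0\ge3C_3$, we obtain (2.3). □

**Remark 2.2.** Theorem 2.1 cannot be proved by converting the data into an iid sample. Suppose that a randomized map turns $n$ observations of every stationary chain on $[0,1]$ with $\phi_2(k)\le2^{-k}$ into a vector whose law is within $1/4$ of $P^m$. Then $n$ must be at least of order $m\ln m$.

To see this, give the points of a cycle of length $L$ independent uniform labels in $[0,1]$. At each step, let the chain advance one place or jump to a uniform place, each with probability $1/2$. Only the labels are observed. Let $L\to\infty$. With probability tending to one, an iid sample consists of labels at mutual cyclic distances greater than $n$, and the chain visits no place twice. The observed labels are thus asymptotically independent of the jump times.

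Since unobserved labels cannot be guessed, the map must blindly select $m$ times with a jump between every consecutive two. At least half of their spacings are at most $2n/(m-1)$. Its limiting chance of success is therefore at most

$$\exp\{-\tfrac12(m-1)2^{-2n/(m-1)}\}.$$

This must be at least $3/4$, which proves the assertion.

We turn to mean square rates.

**THEOREM 2.3.** *Assume (1.1). Let $\mathcal P$ be any family of laws on $\mathcal X$, and let $\vartheta:\mathcal P\to H$ have bounded range. Let $r_n>0$ be nonincreasing, with $r_n=O(r_{2n})$. Suppose that some estimators $T_n$ satisfy, under iid sampling,*

$$\sup_{P\in\mathcal P}E\|T_n-\vartheta(P)\|^2=O(r_n^2).$$

*Then there are estimators $\hat\vartheta_n$, with values in $\vartheta(\mathcal P)$, such that*

$$E\|\hat\vartheta_n-\vartheta(P)\|^2=O(r_n^2) \tag{2.22}$$

*uniformly over all sequences in $\mathcal M(\phi)$ with marginal law $P\in\mathcal P$. In particular, if $r_n^2$ is the iid minimax rate, it is also the minimax rate over $\mathcal M(\phi)$.*

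**Proof.** After rescaling $r_n$, and using a constant estimator for small $m$, we may assume that the iid risk of $T_m$ is at most $r_m^2$ for every $m$. Let $n\ge C\tau$. For integers $1\le u\le u_n=\lfloor n/(C\tau)\rfloor$, put $m_u=\lfloor n/(Cu\tau)\rfloor$.

Both the bias and the standard deviation of $T_{m_u}$ are at most $r_{m_u}$. Theorem 2.1 therefore supplies $T_u^*$ such that, with probability at least $1-e^{-u}$,

$$\|T_u^*-\vartheta(P)\|\le2r_{m_u}. \tag{2.23}$$

As in Lepski (1990), let $\hat u$ be the least $u$ such that $\|T_u^*-T_v^*\|\le4r_{m_v}$ for all $u\le v\le u_n$. From a fixed countable dense subset of $\vartheta(\mathcal P)$, choose the first point $\hat\vartheta_n$ whose distance from $T_{\hat u}^*$ is within $r_n$ of the infimum.

If (2.23) holds at all indices from $u$ on, then $\hat u\le u$ and $\|T^*_{\hat u}-\vartheta(P)\|\le6r_{m_u}$. Hence

$$\Pr\{\|\hat\vartheta_n-\vartheta(P)\|>13r_{m_u}\}\le2e^{-u}.$$

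The condition on $r_n$ gives constants $A,p$ such that $r_m\le A(n/m)^pr_n$ for $m\le n$. Since $\vartheta(\mathcal P)$ is bounded, the risk is

$$O\Big(r_n^2\sum_{u\ge1}u^{2p}e^{-u}+e^{-u_n}\Big)=O(r_n^2).$$

The last assertion holds because $\mathcal M(\phi)$ contains all iid sequences. □

**Remark 2.4.** For a density $f$, the choices $\vartheta=f(x_0)$ and $\vartheta=f$ give the pointwise and integrated mean square errors, over any class on which $\vartheta$ is bounded. The choice $\vartheta=\sqrt f$ gives the squared Hellinger risk. Taking for $\vartheta$ the indicator of the region under the graph of $f$ gives the $L_1$ risk.

Nonlinear functionals are covered as well. Thus, under (1.1), the following iid minimax mean square rates for densities on $[0,1]$ are unchanged:

(a) $n^{-8\lambda/(1+4\lambda)}$ for $\int f^2$ over Hölder balls of order $\lambda<1/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995);

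(b) $(n\ln n)^{-2\lambda/(1+\lambda)}$ for $-\int f\ln f$ over the Lipschitz balls of order $\lambda<1$ studied by Han, Jiao, Weissman and Wu (2020).

In (b), spacing the observations would lose the logarithm even for a Markov chain.

Say that a stationary Markov chain has *mixing time at most $t$* if, from every state, its $t$-step law is within $1/4$ of $P$. For such chains the price of dependence can be bounded from both sides, problem by problem.

**THEOREM 2.5.** *Let $\mathcal P_0,\mathcal P_1$ be any nonempty families of laws on $\mathcal X$. Let $N_0<\infty$ be the least number of iid observations with which a randomized test separates them with both error probabilities at most $1/3$. For an integer $t\ge1$, let $N_t$ be the corresponding number when the test must work for all stationary Markov chains with mixing time at most $t$. Then, for an absolute constant $C'$,*

$$N_t\le C'tN_0\qquad\text{and}\qquad N_0\le C'(1+N_t/t).$$

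**Proof.** The $t$-step laws from any two states are within $1/2$ of each other. Hence $\phi_2(k)\le2^{-\lfloor k/t\rfloor}$, and for this bound $\tau$ is at most an absolute multiple of $t$.

Let $T$ be the rejection probability of the iid test. Then $\sigma\le1/2$, with $\theta\le1/3$ on $\mathcal P_0$ and $\theta\ge2/3$ on $\mathcal P_1$. Apply Theorem 2.1 with $u=2$, and reject when $T^*>1/2$. This proves the first inequality.

For the second, consider the chain that draws afresh from $P$ with probability $\min(1,2/t)$ and otherwise stays where it is. Its mixing time is at most $t$. By Markov's inequality, its first $N_t$ values use at most $1+30N_t/t$ draws, except with probability at most $1/15$. Simulating this chain gives an iid test with errors at most $2/5$. A majority vote over a fixed number of repetitions reduces them to $1/3$. □

**Remark 2.6.** Theorem 2.1 has no analogue for $\phi_1$-mixing, even at an exponential rate. Let $m\ge3$ and $L=\lceil\ln m\rceil$. Let $\zeta_t$ be iid Bernoulli variables with mean $1/(mL)$, and put $X_t=\max(\zeta_t,\dots,\zeta_{t+L-1})$.

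Then $\phi_1(k)=0$ for $k\ge L$. For $k<L$, the $\zeta$'s shared by the past and the future all vanish with probability at least $1-1/m$, so $\phi_1(k)\le1/m\le e^{-k}$. Since $\Pr(X_1=1)\ge1/(2m)$, a sample of $3m$ iid observations distinguishes this marginal law from the point mass at zero. But $X_1,\dots,X_n$ all vanish with probability at least $1-(n+L)/(mL)$, so order $m\ln m$ dependent observations are needed.

In this connection, the proofs of the $\phi_1$-mixing statements in Ahmad (1980) use $E|\delta_m|^r=O(E\delta_m^2)$ for some $r>2$. This fails for kernel delta sequences, and we have not relied on those statements.

Three limitations remain. The estimator (2.8) requires a known bound $\phi$ and an exhaustive search, so it establishes attainable rates rather than a practical algorithm. The proof uses the Hilbert structure of the loss and does not cover the supremum norm. Finally, we have not shown that (1.1) is the weakest sufficient condition on $\phi_2$.
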